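# A Short Convergence Analysis of Block Coordinate Descent under J-Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

J-orthogonal matrices are the linear isometries of an indefinite inner product. He, Yuan, Wang and Xu proposed two randomized block methods for optimizing over them, **GS-JOBCD** and **VR-J-JOBCD**. Their main result combines oracle complexity bounds with finite length and convergence rates under the Kurdyka–Łojasiewicz (KL) inequality. We give one short proof for both methods. Differentiating the subproblem along a one-parameter subgroup bounds the gradient by the current step, and the analysis then reduces to a single decreasing sequence of numbers. The original proof applies the KL inequality at a global minimizer to every iterate. We also obtain finite expected length from local, two-sided KL inequalities, which covers analytic and semialgebraic objectives. A $2\times2$ example shows that the extra speed-ups claimed for the length and rate of VR-J-JOBCD are false.

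## 1 Introduction

Fix a diagonal matrix $J\in\mathbb R^{n\times n}$ with entries $\pm1$, and let $\mathcal J=\{X: X^\top JX=J\}$ be the group of J-orthogonal matrices. We study

$$\min_{X\in\mathcal J}\ f(X)=\frac1N\sum_{i=1}^N f_i(X).\tag{1}$$

Here $\|\cdot\|$ denotes the Frobenius norm, and $\|Y\|_H^2=\operatorname{vec}(Y)^\top H\operatorname{vec}(Y)$. We keep the standing conditions used by He et al. [1].

**(A-i)** Each $\nabla f_i$ is $L_f$-Lipschitz. For some $0\preceq H\preceq L_fI$ and all $i,X,Y$,
$$f_i(X+Y)\le f_i(X)+\langle\nabla f_i(X),Y\rangle+\tfrac12\|Y\|_H^2 .$$

**(A-ii)** Each $f_i$ is coercive.

Applications of J-orthogonality constraints include hyperbolic structural probes and knowledge graph embeddings [1].

### 1.1 Related Work

▶ **Block Coordinate Descent on Matrix Groups.** The algorithms studied here are due to [1], which extends the row-wise method of Yuan [2] for orthogonality constraints. Generators of plane rotations serve as coordinate directions in [3, 4], and we use them in the same way.

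▶ **Finite-Sum Problems and Variance Reduction.** VR-J-JOBCD uses the PAGE estimator [5]. Its variance recursion and the associated potential come from [5, 6]. Our complexity proof follows them, as does the one in [1]. Stochastic methods under a global KL inequality are analyzed in [7].

▶ **Convergence under the KL Inequality.** We use three classical tools: the telescoping argument [8], the scalar rate recursion [9], and uniformization by a finite cover [10]. Josz [11] bounds the length of deterministic trajectories across finitely many critical values.

The closest stochastic results fall into two groups.

*(i) Monotone methods.* Z. Yang et al. [12] obtain almost sure rates in an abstract error-bound framework, passing from function values to iterates. W. Yang [13] proves almost sure finite length using a virtual proximal point, a regularized desingularizer and a conditional Borel–Cantelli lemma. Theorem 4.8(a) below is a result of this known type. Like [13], we single out iterations with a favorable block, and like [12], we pass from values to iterates. Our only probabilistic tool for it is the law of large numbers.

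*(ii) Non-monotone methods.* Fest et al. [14] assume that the Lyapunov function eventually stays above its limit. Zhang [15] assumes a deterministic limiting value, and shows that local KL inequalities cannot in general be averaged. In [13], estimators with memory are handled through an augmented KL potential. Theorem 4.7 below needs no condition on the limiting value and assumes KL inequalities only for $\pm f$.

### 1.2 Contributions

*(i) A short proof.* We prove the complexity theorems [1, Theorems 4.6–4.7] in full, without their bounded-variance assumption. We prove the finite-length bounds [1, Theorems 4.9–4.10], apart from a false factor $N^{-1/4}$, under the KL inequality in the form used there, which is (G) below. The rates of [1, Theorem 4.11] follow from the local KL assumption alone.

The saving comes from Lemma 4.2(c). In [1], the gradient at time $t+1$ is bounded by the step at time $t$. This lag leads to an estimate on successive gradient estimators, a second recursion for the square root of the variance, and several coupled sequences. Bounding the gradient by the step at the same time makes all three unnecessary.

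*(ii) Local KL inequalities.* Condition (G) does not follow from the local assumption printed in [1]. We remove it from the finite-length theorem when the local inequality is two-sided. The tool is an averaged potential that we have not seen elsewhere.

*(iii) Limits of the result.* The factor $N^{-1/4}$ in [1, Theorem 4.10] and the accelerated rates in [1, Theorem 4.12] are false (Section 5), so we prove corrected versions. Under the one-sided local assumption alone, we prove only the almost sure statement for GS-JOBCD. Our rates for VR-J-JOBCD require (G). The proofs in [1] use (G) throughout, so they do not cover the remaining cases either.

## 2 The JOBCD Algorithm

**Notations.** For a pair $B=\{i,j\}\subset\{1,\dots,n\}$, let $M_{BB}$ be the corresponding $2\times2$ principal submatrix of $M$. Put $\mathcal J_B=\{V:V^\top J_{BB}V=J_{BB}\}$.

Both methods start from a fixed $X^0\in\mathcal J$ and use a parameter $\theta>0$. Iteration $t$ holds a gradient estimate $G^t$ and draws a family $\mathcal B^t$ of disjoint pairs, independently of the past. For each $B\in\mathcal B^t$ it computes

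$$V_B^t\in\arg\min_{V\in\mathcal J_B}\ \big\langle V-I,[G^t(X^t)^\top]_{BB}\big\rangle+\tfrac12\|V-I\|^2_{Q_B^t+\theta I}.\tag{2}$$

Let $D^t$ have the blocks $V_B^t-I$ and zeros elsewhere. The next iterate is $X^{t+1}=(I+D^t)X^t$, which is feasible because $\mathcal J$ is a group. The symmetric matrices $Q^t_B$ are uniformly bounded and majorize $H$:

$$\|DX^t\|_H^2\le\sum_{B\in\mathcal B^t}\|D_{BB}\|^2_{Q_B^t}\quad\text{for all $D$ supported on the chosen blocks.}\tag{3}$$

### 2.1 Gauss-Seidel Block Coordinate Descent

**GS-JOBCD** draws one pair uniformly and uses $G^t=\nabla f(X^t)$. Both choices of $Q$ in [1] satisfy (3) by construction.

### 2.2 Variance-Reduced Jacobi Block Coordinate Descent

**VR-J-JOBCD** takes $n$ even, draws a uniform perfect matching, and uses $Q^t_B=\varsigma I$. Condition (3), on which [1] also relies, holds if $\varsigma\ge L_f\|X^t\|^2$. Only $\varsigma+\theta$ enters (2), so a smaller $\varsigma$ can be offset by a larger $\theta$.

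Let $b'=\lceil\sqrt N\rceil$, $p=b'/(N+b')$ and $G^0=\nabla f(X^0)$. With an independent coin and an independent uniform minibatch $S$ of size $b'$, set

$$G^{t+1}=\begin{cases}\nabla f(X^{t+1})&\text{with probability }p\ \text{(a refresh)},\\[2pt] G^t+\frac1{b'}\sum_{i\in S}\big(\nabla f_i(X^{t+1})-\nabla f_i(X^t)\big)&\text{otherwise.}\end{cases}$$

For GS-JOBCD we set $p=1$, so that every iteration is a refresh.

## 3 Optimality Analysis

Let $f^\circ$ be $f$ plus the indicator function of $\mathcal J$, and put $\nu(X)=\operatorname{dist}(0,\partial f^\circ(X))$. Since $\mathcal J$ is a smooth manifold, $\nu(X)$ is the norm of the orthogonal projection of $\nabla f(X)$ onto the tangent space [16, Example 6.8 and Exercise 8.8]. Critical points are the zeros of $\nu$.

For $B=\{i,j\}$ with $i<j$, let $A_B=E_{ij}-J_{ii}J_{jj}E_{ji}$, where the $E_{ij}$ are the matrix units. This matrix generates the ordinary or hyperbolic rotations of the plane $B$.

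**Lemma 3.1.** (Proof in Appendix A) *For every $X\in\mathcal J$,*
$$\nu(X)\le n\|X\|\max_B|\langle A_BX,\nabla f(X)\rangle|.$$

Call iteration $t$ **active** if $\mathcal B^t$ contains the pair attaining this maximum at $X^t$, with ties broken lexicographically. Given the past, this has probability $1/\binom n2$ for GS-JOBCD and $1/(n-1)$ for VR-J-JOBCD. The indicators of activity are therefore independent and identically distributed.

## 4 Convergence Analysis

We use the boundedness conditions of [1, Assumptions 4.1–4.2].

**Assumption 4.1.** There are constants with $\|X^t\|\le\overline X$, $\|V_B^t\|\le\overline V$ and $\|\nabla f(X^t)\|,\|G^t\|\le\overline G$ for all $t$.

Let $f^\star$ be the optimal value of (1), and define

$$\ell=L_f\overline X^2,\quad \Delta_t=f(X^t)-f^\star,\quad s_t=\|D^t\|,\quad e_t=\overline X\,\|G^t-\nabla f(X^t)\|,\quad y_t=s_t+e_t .$$

Then $e_0=0$, the variables $\Delta_t$ and $y_t$ are uniformly bounded, and $\|X^{t+1}-X^t\|\le\overline Xs_t$.

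We write $\mathbb E_t$ for expectation given the history up to $X^t$ and $G^t$, before $\mathcal B^t$ is drawn. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem (including $N$), the parameters and the constants in the assumptions, but not on $t$.

**Lemma 4.2.** (Proof in Appendix B.1) *Both methods satisfy the following.*

*(a)* $\Delta_{t+1}\le\Delta_t-\frac\theta2s_t^2+s_te_t\le\Delta_t-\frac\theta4s_t^2+\frac1\theta e_t^2$.

*(b)* $e_{t+1}\le e_t+2\ell s_t$ *and* $\mathbb E_te_{t+1}^2\le(1-p)e_t^2+p\ell^2\,\mathbb E_ts_t^2$.

*(c) At an active iteration, $\nu(X^t)\le Cy_t$. Hence $\nu(X^t)\le C\,\mathbb E_ty_t$ for every $t$.*

For GS-JOBCD we allow every $\theta>0$ and put $\kappa=\theta/2$. For VR-J-JOBCD we require $\theta>2\ell$ and put $\kappa=(\theta-2\ell)/4$.

**Remarks.** *(i)* The complexity proof in [1] needs $\theta>(1+L_f^2)\overline X^2$, which implies $\theta>2\ell$. *(ii)* Assumption 4.1 is automatic for GS-JOBCD. There $e_t=0$ and part (a) needs no bounds, so the iterates stay in a compact sublevel set and $s_t^2\le2\Delta_0/\theta$.

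### 4.1 Global Convergence

**Definition 4.3.** ($\epsilon$-BS-point [1]) Let $\mathcal V_B^t$ be the solution set of (2), and put
$$\mathcal E_t=\mathbb E_t\sum_{B\in\mathcal B^t}\operatorname{dist}(I,\mathcal V_B^t)^2 .$$
The iterate $X^t$ is an $\epsilon$-block-stationary point ($\epsilon$-BS-point) in expectation if $\mathbb E\,\mathcal E_t\le\epsilon$.

Following the count in [1], one operation is the evaluation of one row of one $\nabla f_i$.

**Theorem 4.4.** (Proof in Appendix B.2, Oracle Complexity) *Let $T=\lfloor\Delta_0/(\kappa\epsilon)\rfloor$. Then $\frac1{T+1}\sum_{t=0}^T\mathbb E\,\mathcal E_t\le\epsilon$, so one of $X^0,\dots,X^T$ is an $\epsilon$-BS-point in expectation. The expected number of operations is at most*

*(a)* $2NT=\mathcal O(\Delta_0N/\epsilon)$ *for GS-JOBCD;*

*(b)* $nN+3nb'T=\mathcal O(nN+\Delta_0\sqrt N/\epsilon)$ *for VR-J-JOBCD.*

**Remark.** As in [1], the second term in (b) absorbs the factor $n/\kappa$. If $\theta\ge3\ell$, this factor is at most $4/L_f$, because $|\det X|=1$ forces $\overline X^2\ge n$.

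### 4.2 Strong Convergence under KL Assumption

The following is [1, Assumption 4.8], with the desingularizing function normalized as $\varphi(r)=c\,r^{1-\sigma}/(1-\sigma)$.

**Assumption 4.5.** (KL Property) Each $X\in\mathcal J$ has a neighborhood $U$ and constants $\sigma\in[0,1)$, $c,\eta>0$ such that
$$(f(X')-f(X))^\sigma\le c\,\nu(X')\quad\text{for all }X'\in U\cap\mathcal J\text{ with }0<f(X')-f(X)<\eta .$$

The length bounds of [1] evaluate a single $\varphi$ at the gap to the global minimum. Their proofs [1, Appendices E.4–E.7] take $X$ to be a global minimizer and $X'=X^t$ for every $t$. The hypothesis actually used is therefore

$$\Delta_t^\sigma\le c\,\nu(X^t)\quad\text{whenever }\Delta_t>0,\tag{G}$$

with fixed $c>0$ and $\sigma\in[0,1)$.

**Theorem 4.6.** (Proof in Appendix B.3, Finite Length) *Under (G), both methods satisfy*
$$\sum_{t\ge0}\mathbb E\|X^{t+1}-X^t\|\le C\varphi(\Delta_0).$$

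The next theorem allows different runs to end at different critical values.

**Theorem 4.7.** (Proof in Appendix B.4, Finite Length from Local Inequalities) *Suppose Assumption 4.5 holds for both $f$ and $-f$. There is $\sigma\in[\frac12,1)$, depending only on Problem (1) and $\overline X$, such that*
$$\sum_{t\ge0}\mathbb E\|X^{t+1}-X^t\|\le C\Delta_0^{1-\sigma}$$
*for GS-JOBCD with any $\theta>0$, and for VR-J-JOBCD with $\theta\ge\dfrac{1620\,\ell}{p(1-\sigma)}$.*

To state the rates, let $\rho_\sigma(t)=t^{-(1-\sigma)/(2\sigma-1)}$ for $\sigma>\frac12$. For $\sigma\le\frac12$, let $\rho_\sigma(t)$ stand for $\exp(-\gamma t)$ with some $\gamma>0$.

**Theorem 4.8.** (Proof in Appendix B.5, Convergence Rates)

*(a) Under Assumption 4.5, almost every trajectory of GS-JOBCD has finite length and satisfies $\|X^t-X^\infty\|=\mathcal O(\rho_\sigma(t))$. Here $\sigma$ is a KL exponent at the limit $X^\infty$, and the constants may depend on the trajectory.*

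*(b) Under (G), both methods satisfy $\mathbb E\|X^t-X^\infty\|=\mathcal O(\rho_\sigma(t))$.*

**Remarks.**

*(i)* In all three theorems the iterates converge almost surely. The limit is critical, because $\nu$ is continuous and $\sum_t\mathbb E\,\nu(X^t)^2<\infty$ by Lemma 4.2(c) and inequality (4) below.

*(ii)* The hypothesis of Theorem 4.7 holds when $f$ is real analytic or semialgebraic [17]. Its threshold on $\theta$ has order $\sqrt N$. The finite-length proof in [1] needs the same order, for its parameter $\sqrt{\theta'}$ to be positive. Theorem 4.6 needs only $\theta>2\ell$.

*(iii)* We measure length and gap from the initial point, where the estimator is exact. In [1] they are indexed from $X^1$.

## 5 An Example on the Limits of Variance Reduction

Take $n=2$, $J=I$ and $f_i(X)=F(\frac12\|X-I\|^2)$ for all $i$. Let $X^0$ be the rotation by one radian, and let $Q=\varsigma I$ with $\lambda=\varsigma+\theta\ge3$. There is only one pair and the estimator is exact, so the two methods coincide.

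**Proposition 5.1.** (Proof in Appendix C) *In both cases below, (A-i), (A-ii) and Assumptions 4.1 and 4.5 hold, and $X^t\to I$. Condition (G) holds with $c$ independent of $N$ and $\lambda$.*

*(a) For $F(q)=q$, the exponent is $\sigma=\frac12$ and $\|X^t-I\|\ge2^{-t}$.*

*(b) For $F(q)=q^2/(1+q)$, the exponent is $\sigma=\frac34$ and $\|X^t-I\|\ge(1+8t)^{-1/2}$.*

In case (a), the length after $X^1$ is at least $\frac12$ for every $N$. This contradicts the bound $\mathcal O(\varphi(\Delta_1)/N^{1/4})$ of [1, Theorem 4.10]. The same case rules out the rate $\exp(-tN^{1/4})$ of [1, Theorem 4.12(a)]. It also shows that $1/\exp(t)$ in [1, Theorem 4.11(a)] must be read as $\exp(-\gamma t)$.

Case (b) rules out the rate $t^{-3/2}$ asserted for $\sigma=\frac34$ in [1, Theorem 4.12(b)]. It shows that our rate $\rho_{3/4}(t)=t^{-1/2}$ is attained.

## 6 Conclusions

The convergence theory of both JOBCD methods follows from the three one-step estimates of Lemma 4.2. Variance reduction lowers the oracle cost, but it does not in general shorten the trajectory or improve the rate per iteration. We leave open the expected length under one-sided local KL inequalities, and rates for VR-J-JOBCD without (G).

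# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. No lemma of [1] is used.

## A Proof for Section 3

*Proof of Lemma 3.1.* The tangent space of the group $\mathcal J$ at $X$ is $\{AX:A^\top J+JA=0\}$. The $A_B$ form an orthogonal basis of these matrices $A$, and $\|A_B\|=\sqrt2$.

Let $AX$ be a unit tangent vector, with $A=\sum_B\alpha_BA_B$. Since $X^{-1}=JX^\top J$, we have $\|A\|\le\|X^{-1}\|=\|X\|$. Cauchy–Schwarz gives $\sum_B|\alpha_B|\le n\|X\|$. The claim follows because $\nu(X)$ is the maximum of $\langle AX,\nabla f(X)\rangle$ over unit tangent vectors. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

**Part (a).** The objective in (2) vanishes at $V=I$, so it is nonpositive at $V_B^t$. Summing over the blocks and using (3) gives
$$\langle D^tX^t,G^t\rangle+\tfrac12\|D^tX^t\|_H^2\le-\tfrac\theta2s_t^2 .$$
By (A-i),
$$\Delta_{t+1}-\Delta_t\le-\tfrac\theta2s_t^2+\langle D^tX^t,\nabla f(X^t)-G^t\rangle\le-\tfrac\theta2s_t^2+s_te_t .$$
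Finally, $s_te_t\le\frac\theta4s_t^2+\frac1\theta e_t^2$.

**Part (b).** After a refresh $e_{t+1}=0$, which settles GS-JOBCD. For VR-J-JOBCD, condition on the history and on $\mathcal B^t$. Without a refresh, the error $G^t-\nabla f(X^t)$ changes by a centered minibatch average $\xi$ of the matrices $\nabla f_i(X^{t+1})-\nabla f_i(X^t)$.

Each of these matrices has norm at most $L_f\overline Xs_t$. Hence $\overline X\|\xi\|\le2\ell s_t$, which gives the first bound. Also, $\xi$ has conditional mean zero, and $\overline X^2\|\xi\|^2$ has conditional mean at most $\ell^2s_t^2/b'$. Thus
$$\mathbb E_te_{t+1}^2\le(1-p)\big(e_t^2+\ell^2\,\mathbb E_ts_t^2/b'\big),$$
and $(1-p)/b'=pN/b'^2\le p$.

**Part (c).** Let $B\in\mathcal B^t$ be the maximizing pair. Write $V=V_B^t$, $M=[G^t(X^t)^\top]_{BB}$ and $A=(A_B)_{BB}$. The matrix $A$ is orthogonal, and the curve $\tau\mapsto\exp(\tau A)V$ lies in $\mathcal J_B$. Differentiating the objective of (2) along this curve at $\tau=0$ gives
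$$\langle AV,M\rangle=-\langle AV,V-I\rangle_{Q_B^t+\theta I}.$$
Therefore
$$|\langle A_BX^t,G^t\rangle|=|\langle AV,M\rangle-\langle A(V-I),M\rangle|\le\big(\overline V\,\|Q_B^t+\theta I\|+\overline G\,\overline X\big)s_t .$$
Replacing $G^t$ by $\nabla f(X^t)$ changes the left side by at most $e_t$. Lemma 3.1 now gives $\nu(X^t)\mathbf 1_{\{t\text{ active}\}}\le Cy_t$. Applying $\mathbb E_t$ gives the second claim. ∎

### B.2 Proof of Theorem 4.4

Define
$$r_t=\mathbb E\Big[\Delta_t+\frac{e_t^2}{2p\ell}\Big]\ge0,\qquad r_0=\Delta_0 .$$
For VR-J-JOBCD, add $1/(2p\ell)$ times the second inequality of Lemma 4.2(b) to the second bound of Lemma 4.2(a). For GS-JOBCD, use the first bound of Lemma 4.2(a) with $e_t=0$. In both cases,

$$r_t-r_{t+1}\ \ge\ \kappa\,\mathbb E\Big[s_t^2+\frac{2}{\ell\theta}\,e_t^2\Big].\tag{4}$$

Since $\mathcal E_t\le\mathbb E_ts_t^2$, summing (4) gives
$$\sum_{t=0}^T\mathbb E\,\mathcal E_t\le\Delta_0/\kappa\le(T+1)\epsilon .$$

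An iteration of GS-JOBCD costs $2N$ operations. VR-J-JOBCD spends $nN$ operations on $G^0$. Each later estimate costs $n(pN+2(1-p)b')\le3nb'$ in expectation. ∎

### B.3 Proof of Theorem 4.6

First let $\sigma\ge\frac12$, and put $d_t=(\mathbb E\,y_t^2)^{1/2}$. Then

$$d_t^2\overset{①}{\le}C(r_t-r_{t+1}),\qquad r_t^\sigma\overset{②}{\le}(\mathbb E\Delta_t^{2\sigma})^{1/2}+C(\mathbb E\,e_t^2)^{1/2}\overset{③}{\le}Cd_t .\tag{5}$$

Step ① follows from (4). Step ② uses subadditivity of $r^\sigma$, Jensen's inequality with $2\sigma\ge1$, and boundedness of $e_t$. Step ③ uses (G) and Lemma 4.2(c).

If $d_t>0$, then (5) and concavity of $r^{1-\sigma}$ give
$$d_t=\frac{d_t^2}{d_t}\le C\,\frac{r_t-r_{t+1}}{r_t^\sigma}\le C\big(r_t^{1-\sigma}-r_{t+1}^{1-\sigma}\big).$$
The resulting bound is trivial if $d_t=0$. Summing, and using $\mathbb E\|X^{t+1}-X^t\|\le\overline Xd_t$, proves the theorem for $\sigma\ge\frac12$.

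Now let $\sigma<\frac12$. Since $\Delta_t$ is bounded, (G) also holds with exponent $\frac12$, so the expected length is at most $C\Delta_0^{1/2}$. If $\Delta_0>0$, then
$$\Delta_0^\sigma\le c\,\nu(X^0)\le Cd_0\le C\Delta_0^{1/2}.$$
This rearranges to $\Delta_0^{1/2}\le C\Delta_0^{1-\sigma}$. ∎

### B.4 Proof of Theorem 4.7

▶ **A finite set of levels.** Let $K=\{X\in\mathcal J:\|X\|\le\overline X\}$. The function $\nu$ is the same for $f$ and $-f$. Each $X\in K$ therefore has a neighborhood in $\mathcal J$ on which $|f-f(X)|\le1$ and $|f-f(X)|^{\sigma_X}\le c_X\nu$, with $\sigma_X\in[\frac12,1)$.

Choose a finite subcover of $K$. Let $\sigma$ be its largest exponent, and let $\Lambda$ be the set of values of $f-f^\star$ at its centers. By Lemma 4.2(c),

$$\operatorname{dist}(\Delta_t,\Lambda)^\sigma\le C\nu(X^t)\le C\,\mathbb E_ty_t .\tag{6}$$

▶ **The potential.** Put $\beta=1-\sigma$, and define the increasing function
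$$\psi(r)=\sum_{v\in\Lambda}\operatorname{sign}(r-v)\,|r-v|^\beta .$$
For an interval $P=[u,w]$, write $\psi(P)=\psi(w)-\psi(u)$ and $m_v(P)=\max_{r\in P}|r-v|$. If $|P|>0$, then

$$\beta\,|P|\sum_vm_v(P)^{-\sigma}\ \le\ \psi(P)\ \le\ 2\,|P|\sum_vm_v(P)^{-\sigma}.\tag{7}$$

The lower bound follows by integrating $\psi'$. For the upper bound, consider one term, and assume by translation and reflection that $v=0$ and $|u|\le w$. If $u\ge0$, the term is $w^\beta-u^\beta\le(w-u)w^{-\sigma}$. If $u<0$, it is at most $2w^\beta\le2(w-u)w^{-\sigma}$.

Since $m_v$ increases with the interval, (7) implies

$$\psi(P')\le\frac2\beta\,\frac{|P'|}{|P|}\,\psi(P)\qquad\text{for }P\subset P'.\tag{8}$$

Now define
$$a_t=\frac{e_t^2}{\ell},\qquad\Psi_t=\int_1^2\psi(\Delta_t+za_t)\,dz,\qquad P_t=\Big[\Delta_t+\frac{a_t}2-\frac\theta4s_t^2,\ \Delta_t+a_t\Big].$$

▶ **A refresh decreases the potential.** After a refresh, $\Psi_{t+1}=\psi(\Delta_{t+1})$. By Lemma 4.2(a) and $e_t^2/\theta\le a_t/2$, the gap $\Delta_{t+1}$ is at most the left endpoint of $P_t$. Also $\Psi_t\ge\psi(\Delta_t+a_t)$. Hence
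$$\Psi_t-\Psi_{t+1}\ge\psi(P_t).$$

▶ **Any other step increases it only slightly.** This case concerns only VR-J-JOBCD. Put $\delta=81\ell/\theta$. The condition on $\theta$ gives $\delta\le p\beta/20$ and $\theta\ge32\ell$.

By Lemma 4.2(b), $a_{t+1}\le a_t+4s_te_t+4\ell s_t^2$. For $z\in[1,2]$, Lemma 4.2(a) then yields
$$\Delta_{t+1}+za_{t+1}\le\Delta_t+za_t+9s_te_t-\tfrac\theta4s_t^2\le\Delta_t+(z+\delta)a_t .$$
If $a_t=0$, it follows that $\Psi_{t+1}\le\Psi_t$. Otherwise,
$$\Psi_{t+1}-\Psi_t\le\Big(\int_2^{2+\delta}-\int_1^{1+\delta}\Big)\psi(\Delta_t+za_t)\,dz\overset{①}{\le}\delta\,\psi(P')\overset{②}{\le}\frac{10\delta}\beta\,\psi(P_t)\le\frac p2\,\psi(P_t).$$
Step ① uses monotonicity of $\psi$, with $P'=[\Delta_t+a_t/2,\ \Delta_t+3a_t]$. Step ② uses (8) with $P=[\Delta_t+a_t/2,\ \Delta_t+a_t]\subset P_t$.

The refresh coin is independent of the history and of $\mathcal B^t$, which together determine $P_t$. For both methods we conclude that

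$$\mathbb E_t[\Psi_t-\Psi_{t+1}]\ge\frac p2\,\mathbb E_t\psi(P_t).\tag{9}$$

▶ **The decrease controls the step.** Put $\bar y=\mathbb E_ty_t$, and suppose $\bar y>0$. We have $|P_t|\ge y_t^2/C$, and every point of $P_t$ lies within $Cy_t^2$ of $\Delta_t$. Let $v\in\Lambda$ be nearest to $\Delta_t$. By (6), boundedness of $y_t$ and $2\sigma\ge1$,
$$m_v(P_t)^\sigma\le C(\bar y+y_t).$$
So (7) gives
$$C\psi(P_t)\ge\frac{y_t^2}{\bar y+y_t}\ge\frac{3y_t-\bar y}4,$$
where the last inequality is equivalent to $(y_t-\bar y)^2\ge0$.

Applying $\mathbb E_t$ and using (9) gives $\mathbb E_ty_t\le C\,\mathbb E_t[\Psi_t-\Psi_{t+1}]$. By (9), this also holds when $\bar y=0$. Finally, $\Psi_0=\psi(\Delta_0)$ and $\Psi_t\ge\psi(0)$, so
$$\sum_t\mathbb E\,y_t\le C\,\psi([0,\Delta_0])\le4C\,|\Lambda|\,\Delta_0^{\beta}.$$
The last step uses (7) with $m_v\ge\Delta_0/2$. Since $\|X^{t+1}-X^t\|\le\overline Xy_t$, the theorem follows. ∎

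### B.5 Proof of Theorem 4.8

**Lemma B.1.** *Let $u_t\ge0$ be nonincreasing, and let $\sigma\in[\frac12,1)$. Suppose that $u_t^{2\sigma}\le C(u_t-u_{t+1})$ for all $t$ in a set of positive lower density. Then*
$$\sum_{k\ge t}\sqrt{u_k-u_{k+1}}=\mathcal O(\rho_\sigma(t)).$$

*Proof.* We may assume that all $u_t$ are positive. If $\sigma=\frac12$, each time in the set multiplies $u_t$ by at most $1-1/C$. Thus $u_t$ decays geometrically, and so does $\sum_{k\ge t}\sqrt{u_k}$.

If $\sigma>\frac12$, the sequence $u_t^{1-2\sigma}$ is nondecreasing. At each time in the set, convexity gives
$$u_{t+1}^{1-2\sigma}-u_t^{1-2\sigma}\ge(2\sigma-1)\,u_t^{-2\sigma}(u_t-u_{t+1})\ge(2\sigma-1)/C .$$
Hence $u_t=\mathcal O(t^{-1/(2\sigma-1)})$. By Cauchy–Schwarz,
$$\sum_{t\le k<2t}\sqrt{u_k-u_{k+1}}\le\sqrt{t\,u_t}=\mathcal O(\rho_\sigma(t)).$$
Sum this bound over the blocks starting at $t,2t,4t,\dots$ ∎

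**Part (a).** By the strong law of large numbers, the active iterations almost surely have positive density. Fix such a trajectory. By Lemma 4.2(a), $f(X^t)$ decreases to a limit $v$, and $u_t=f(X^t)-v$ satisfies $s_t^2\le\frac2\theta(u_t-u_{t+1})$.

The cluster set of the trajectory is compact, and $f=v$ on it. Cover it by finitely many of the neighborhoods in Assumption 4.5, centered at cluster points. The iterates eventually stay in their union. Thus $u_t^\sigma\le C\nu(X^t)$ for large $t$, where $\sigma$ is the maximum of $\frac12$ and the exponents of the cover.

At all sufficiently late active iterations, Lemma 4.2(c) now gives
$$u_t^{2\sigma}\le Cs_t^2\le C(u_t-u_{t+1}).$$
By Lemma B.1, $\sum_{k\ge t}s_k=\mathcal O(\rho_\sigma(t))$. The trajectory therefore has finite length and converges to a point $X^\infty$. Repeating the argument with a single neighborhood of $X^\infty$ gives the rate for the exponent at that point.

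**Part (b).** As in Appendix B.3, we may assume $\sigma\ge\frac12$. By (5), $r_t^{2\sigma}\le C(r_t-r_{t+1})$ for every $t$, and
$$\mathbb E\|X^t-X^\infty\|\le\overline X\sum_{k\ge t}d_k\le C\sum_{k\ge t}\sqrt{r_k-r_{k+1}} .$$
Apply Lemma B.1 to $r_t$. ∎

## C Proof for Section 5

*Proof of Proposition 5.1.* Both objectives are analytic and coercive, with bounded Hessian. The group $\mathcal J=O(2)$ is compact and the estimator is exact. This gives (A-i), (A-ii) and Assumptions 4.1 and 4.5.

Let $R(\mu)$ be the rotation by $\mu\in(0,1]$. At $X=R(\mu)$ we have
$$q=\tfrac12\|X-I\|^2=2(1-\cos\mu)\in[\mu^2/2,\ \mu^2],\qquad a=F'(q)\in(0,1],\qquad\nu(X)=\sqrt2\,a\sin\mu .$$
Thus $f\asymp\mu^2$ and $\nu\asymp\mu$ in case (a), while $f\asymp\mu^4$ and $\nu\asymp\mu^3$ in case (b). The implied constants are absolute and $f^\star=0$. This proves the inequality in (G) on these rotations.

Since $\nabla f(X)X^\top=a(I-X^\top)$, subproblem (2) maximizes $\langle V,(\lambda-a)I+aR(-\mu)\rangle$ over $O(2)$. The second matrix is a positive multiple of $R(-\omega)$, where
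$$0<\omega\le\tan\omega=\frac{a\sin\mu}{\lambda-a+a\cos\mu}\le\frac{a\mu}2 .$$
The unique solution is therefore $V=R(-\omega)$.

It follows that $X^t=R(\mu_t)$, with $\mu_0=1$ and $\mu_t/2\le\mu_{t+1}<\mu_t$. Since $\omega$ is continuous and positive for $\mu\in(0,1]$, we get $\mu_t\to0$. Also $\|X^t-I\|\ge\mu_t\ge2^{-t}$, which proves (a).

In case (b), $a=1-(1+q)^{-2}\le2\mu^2$, so $\mu_t-\mu_{t+1}\le\mu_t^3$. Therefore
$$\mu_{t+1}^{-2}-\mu_t^{-2}=\frac{(\mu_t-\mu_{t+1})(\mu_t+\mu_{t+1})}{\mu_t^2\,\mu_{t+1}^2}\le8,$$
and $\mu_t\ge(1+8t)^{-1/2}$. ∎
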